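# A solvable diffusion model with many least-squares denoising steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We solve a diffusion model in which each of $s$ denoising steps is a separate linear regression, trained on one forward noising path per data point. For any $n\ge d+2$ points in $\mathbb R^d$ with invertible scatter matrix $W$, the generated distribution converges in the many-step limit to the Gaussian with covariance $W/(n-d-1)$. For Gaussian data this limit has better expected test likelihood than maximum likelihood, and it is asymptotically optimal among affine-equivariant estimates. This happens although the accumulated denoising error diverges with $s$. When $d/n\to\alpha\in(0,1)$, we compute the $1/s$ term of the Kullback–Leibler divergence for a general covariance spectrum and noise schedule, and we identify the schedule that approaches the limit fastest. Finally, we obtain the many-step limit of a stack of interpolating kernel denoisers, including the case $n<d$.

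## 1 Introduction

Diffusion models generate data by composing many learned denoisers (Sohl-Dickstein et al., 2015; Ho et al., 2020). Each denoiser is fitted on a finite sample. Adding steps therefore reduces the discretization error but increases the number of regressions whose errors reach the output. In high dimension it is not clear which effect wins.

Halder (2024) isolated one such step. He studied a linear denoiser fitted by least squares on one noisy copy of each sample, with $n$ proportional to $d$, and located a threshold at $n=d$. From his formula at $n/d\to\infty$ he argued that the error of the last of $s$ steps falls like $s^{-2}$, and hence that more steps should improve generation. He left open the comparison of noise schedules and the case of stacked wide networks.

These questions concern the whole stack at finite $d/n$. Its output is built from long products of dependent, non-commuting random matrices. We show that it can nevertheless be found exactly.

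### 1.1 Our contributions

1. **The many-step limit.** For every non-degenerate dataset with $n\ge d+2$, the stack converges to $\mathcal N(\bar X,W/(n-d-1))$, whatever the noise scale (Theorem 1). For well-conditioned data, the number of steps needed does not grow with the dimension.

2. **The limit beats maximum likelihood.** For Gaussian data its KL divergence per dimension tends to $\frac1{2\alpha}\log\frac1{1-\alpha}-\frac12$. This has a logarithmic singularity at $n=d$, where maximum likelihood has a pole (Lemma 2). The path-space bound on the same quantity grows linearly in $s$ (Lemma 3).

3. **The effect of steps and schedule.** We determine the $1/s$ correction exactly through a renewal equation (Theorem 4). The best achievable KL divergence from the limit is asymptotically $\alpha/(4(1-\alpha)s)$ per dimension, for every spectrum (Lemma 5). The correction to the divergence from the data distribution can have either sign, so more steps do not always help (Lemma 6).

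4. **Non-linear denoisers.** A stack of kernel denoisers with zero training error, run with a calibrated noise variance, generates a linear shrinkage of the sample covariance (Theorem 7).

### 1.2 Related works

Finite-sample theories of linear diffusion models usually average the training loss over infinitely many noise draws. Without regularization, the many-step limit is then the maximum likelihood Gaussian, with covariance $W/n$. This is the setting of Merger and Goldt (2025) and Wang, Zavatone-Veth and Pehlevan (2026). Hurault et al. (2025) expand the sampling error for large $n$. In fixed dimension, Chewi et al. (2025) show that diffusion training is asymptotically as efficient as maximum likelihood.

With sampled noise, Ghane, Akhtiamov and Hassibi (2026) compute the test error of a single linear denoiser and find that it can beat the empirical Wiener filter. George, Veiga and Macris (2025) give learning curves at each noise level for random features. Vastola (2025) argues that the variance of a learned score acts as extra sampling noise. We determine the output of the composed regressions when $n$ and $d$ are comparable.

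For Gaussian data with exact scores, Sun, Poor and Zhang (2026) obtain a KL error of order $s^{-2}$ for the deterministic sampler and optimize the schedule; see also Hurault, Moreau and Peyré (2026). General guarantees add up the errors of the individual steps in path space (Chen et al., 2023; Benton et al., 2024). Giapitzakis et al. (2026) study error accumulation beyond that method. Latourelle-Vigeant et al. (2026) treat kernel denoisers under the noise-averaged loss. As in their work, our Section 3 uses the linearization of El Karoui (2010).

That an inflated covariance predicts better than maximum likelihood is classical (Aitchison, 1975; Murray, 1977). The new fact is that the diffusion model applies this correction by itself.

## 2 A generative model based on a stack of linear denoisers

Let $X^1,\dots,X^n\in\mathbb R^d$ have mean $\bar X$ and scatter matrix $W=\sum_i(X^i-\bar X)(X^i-\bar X)^T$. From each point run an independent Ornstein–Uhlenbeck path with noise scale $\lambda>0$, and observe it at times $0=t_0<\dots<t_s=T$:

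$$X^i_k=\sqrt{1-\beta_k}\,X^i_{k-1}+\sqrt{\lambda\beta_k}\,Z^i_k,\qquad \beta_k=1-e^{-2\Delta_k},\quad \Delta_k=t_k-t_{k-1}.\tag{2.1}$$

Here $X_0^i=X^i$ and the $Z_k^i$ are standard Gaussian. The $k$-th denoiser $\mathcal D_k$ is the affine map minimizing $\sum_i|\mathcal D_k(X^i_k)-X^i_{k-1}|^2$. This is Halder's regression, applied at every step.

His one-step model injects no noise during generation. For the stack we use the ancestral sampler of Ho et al. (2020):

$$Y_s\sim\mathcal N(\bar X_s,\lambda I),\qquad Y_{k-1}=\mathcal D_k(Y_k)+\sqrt{\lambda\beta_k}\,\xi_k ,\tag{2.2}$$

where $\bar X_k$ is the mean of the $X^i_k$ and the $\xi_k$ are fresh standard Gaussians. Given the training paths, $Y_0$ has a Gaussian law $\rho_G=\mathcal N(\bar X,\Sigma_G)$.

We write $\operatorname{tr}=d^{-1}\operatorname{Tr}$ and $|B|_2=(\operatorname{tr}B^TB)^{1/2}$, and $\|B\|$ is the operator norm.

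### The many-step limit

Define

$$\nu=n-d-1,\qquad S=W/\nu,\qquad \rho_\infty=\mathcal N(\bar X,S),\qquad D=S^{-1/2}\Sigma_GS^{-1/2}-I .$$

**Theorem 1.** *Let the data be any $n\ge d+2$ points with $W$ invertible, and let $\varepsilon>0$.*

*(i) With $\Delta=\max_k\Delta_k$, and probability taken over the training noise,*
$$\lim_{T\to\infty}\ \limsup_{\Delta\to0}\ \mathbb P(|D|_2>\varepsilon)=0 .$$

*(ii) Let $\delta,c_-,c_+>0$. There are a time grid and an $n_0$, depending only on $\varepsilon,\delta,c_\pm,\lambda$, such that $\mathbb P(|D|_2>\varepsilon)\le\varepsilon$ whenever $n\ge n_0$, $d\le(1-\delta)n$ and $c_-I\preceq S\preceq c_+I$.*

*Proof.* See Appendix A. ∎

The mechanism is a conservation law. The $k$-th regression leaves a residual with $\nu$ degrees of freedom, whose scatter matrix has mean close to $\nu\lambda\beta_kI$. The sampler injects $\lambda\beta_kI$ in its place. Both are carried to time $0$ by the same product of matrices. The transported residuals add up to $W$, so the injected noise adds up to $W/\nu$.

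Theorem 1 also covers training with $\ell$ paths per point, by repeating each point $\ell$ times. The limiting covariance is then $W/(n-(d+1)/\ell)$, which tends to the maximum likelihood estimate as $\ell\to\infty$.

**Lemma 2.** *Let the data be i.i.d. from $\rho=\mathcal N(\mu,\Sigma)$, with $\Sigma\succ0$ and $n\ge d+3$. Call $\mathbb E\,\mathrm{KL}(\rho\|\hat\rho)$ the risk of an estimate $\hat\rho$.*

*(a) The risk of $\rho_\infty$ is strictly smaller than that of maximum likelihood, and than that of the limit with any $\ell\ge2$.*

*(b) It exceeds the risk of the best affine-equivariant density estimate based on $(\bar X,W)$ by at most $4d/(n-d-2)$.*

*(c) If $d/n\to\alpha\in(0,1)$, then*
$$\frac1d\,\mathbb E\,\mathrm{KL}(\rho\|\rho_\infty)\to\mathcal R(\alpha)=\frac1{2\alpha}\log\frac1{1-\alpha}-\frac12 .\tag{2.3}$$
*For maximum likelihood the limit is $\mathcal R(\alpha)+\frac12\big[\frac\alpha{1-\alpha}+\log(1-\alpha)\big]$.*

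*Proof.* The matrix $W$ is Wishart with $n-1$ degrees of freedom and is independent of $\bar X$. With $\Psi$ the digamma function, the risk of $\mathcal N(\bar X,W/c)$ is therefore

$$\frac d2\Big[\frac c{c_*}-1-\log\frac c2\Big]+\frac12\sum_{j=1}^d\Psi\Big(\frac{n-j}2\Big),\qquad c_*=\frac{n(\nu-1)}{n+1}<\nu .$$

This increases for $c>c_*$, which gives (a). A Riemann sum gives (c).

For (b), we have $\nu/c_*-1\le3/(\nu-1)$, so taking $c=\nu$ instead of $c_*$ costs at most $9d/(4(\nu-1)^2)$. By Murray (1977), the best equivariant estimate is the Student law with $n-d$ degrees of freedom, mean $\bar X$ and covariance $W/c_*$. The statistic $(X-\bar X)^TW^{-1}(X-\bar X)$ has the same distribution under this law as for a fresh sample $X\sim\rho$. So the gain of the Student law over $\mathcal N(\bar X,W/c_*)$ is the difference of their entropies. Conditioning on its $\chi^2$ mixing variable bounds that difference by $\frac d2\log\frac{\nu+1}{\nu-1}\le\frac d{\nu-1}$. ∎

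At $\alpha=0.9$, for example, the risk per dimension is $0.78$ for the stack and $4.13$ for maximum likelihood. The direction of the divergence matters. We use the one that measures test log-likelihood; for $\mathrm{KL}(\hat\rho\|\rho)$ the best divisor is $n-1$. Shrinkage estimators that are not affine-equivariant can also do better.

A bound that sums the errors of the steps cannot detect this limit.

**Lemma 3.** *In Lemma 2, let $c_-I\preceq\Sigma\preceq c_+I$. The expected KL divergence between the law of a fresh forward path and the law of $(Y_0,\dots,Y_s)$ is at least $c\,s\,d^2/(n-d-2)$, where $c>0$ depends only on $c_\pm$ and $\lambda$.*

*Proof.* Let $\Sigma(t)=e^{-2t}\Sigma+\lambda(1-e^{-2t})I$. The $k$-th regression is well specified, with noise covariance $C_k=\lambda\beta_k\Sigma(t_{k-1})\Sigma(t_k)^{-1}$. Its slope alone has expected excess test error $\operatorname{Tr}(C_k)\,d/(\nu-1)$. By the chain rule, step $k$ contributes at least this amount divided by $2\lambda\beta_k$. ∎

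### Effect of a finite number of steps

Now let $\rho=\mathcal N(\mu,\Sigma)$, where the spectrum of $\Sigma$ lies in $[c_-,c_+]\subset(0,\infty)$ and has a limiting distribution. Let $d/n\to\alpha\in(0,1)$, and set

$$\kappa=\frac\alpha{1-\alpha},\qquad J(t)=\lim_{d\to\infty}\lambda\operatorname{tr}\Sigma(t)^{-1},\qquad y(u,t)=(1-e^{-2(t-u)})J(t).$$

Writing $y=y(0,t)$, define $f$ and $g$ by

$$\int_0^t\frac{f(u)\,du}{1+\kappa y(u,t)}=\frac{y}{1+\kappa y},\qquad \int_0^t\frac{g(u)\,du}{1+\kappa y(u,t)}=-\frac{\kappa y(1-y)}{(1+\kappa y)^2}.\tag{2.4}$$

The kernel is smooth and equals $1$ at $u=t$. Differentiating in $t$ gives Volterra equations of the second kind, so $f$ and $g$ exist, are unique and are smooth. Put

$$\Phi=\tfrac14\big[\kappa f^2-2\kappa fg+2(\kappa J-1)g-g'\big].\tag{2.5}$$

We use grids $t_k=\tau(k/(s+1))$. The schedule $\tau\in C^1[0,1)$ is *admissible* if $\tau(0)=0$, $\tau'>0$, and $(1-u)\tau'(u)$ has a finite limit $\gamma>\gamma_0$ as $u\to1$. The constant $\gamma_0$ depends only on $\alpha,c_\pm,\lambda$. The last condition constrains only the high-noise end of the schedule, and it makes the initialization error negligible.

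**Theorem 4.** *The function $f$ is a probability density with $f(t)=O(e^{-t/\gamma_0})$. For every admissible schedule,*

$$\frac1d\,\mathbb E\,\mathrm{KL}(\rho\|\rho_G)=\mathcal R(\alpha)+\frac1s\int_0^1\tau'(u)^2\,\Phi(\tau(u))\,du+o(1/s),\tag{2.6}$$

$$\frac1d\,\mathbb E\,\mathrm{KL}(\rho_\infty\|\rho_G)=\frac\kappa{4s}\int_0^1\tau'(u)^2f(\tau(u))^2\,du+o(1/s).\tag{2.7}$$

*Here $o(1/s)$ denotes an error $e_{n,s}$ with $s\limsup_{n\to\infty}|e_{n,s}|\to0$ as $s\to\infty$.*

*Proof.* See Appendix B. ∎

Both integral terms vanish at $\kappa=0$, in agreement with the $s^{-2}$ behavior at infinite sample size. For every $\alpha>0$, the divergence (2.7) is of order $1/s$.

**Lemma 5.** *The infimum of the coefficient of $1/s$ in (2.7) over admissible schedules is $\alpha/(4(1-\alpha))$. It is approached by placing the times $t_k$ at the quantiles of $f$.*

*Proof.* Let $\varrho=(\tau^{-1})'$ be the density of steps in time. The integral in (2.7) equals $\int f^2/\varrho$, which is at least $1$ by Cauchy–Schwarz. For $\gamma>\gamma_0$, the density $\varrho=(1-\varepsilon)f+\varepsilon\gamma^{-1}e^{-t/\gamma}$ gives an admissible schedule with $\int f^2/\varrho\le1/(1-\varepsilon)$. ∎

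This schedule depends on the sample size. For $\Sigma=\lambda I$, equation (2.4) is a convolution equation, and its solution satisfies

$$\int_0^\infty e^{-2pt}f(t)\,dt=1-\frac{\sum_{j\ge0}\alpha^j/(p+1+j)}{\sum_{j\ge0}\alpha^j/(p+j)},\qquad p>0 .$$

**Lemma 6.** *Let $\Sigma=\sigma^2I$. If $\lambda/\sigma^2<2(1-\alpha)/(3-\alpha)$, the coefficient of $1/s$ in (2.6) is positive for some admissible schedule. If the reverse strict inequality holds, it is negative for some admissible schedule. In that case a large finite number of steps does better than the many-step limit.*

*Proof.* Put $J_0=\lambda/\sigma^2$. Then $y=2J_0t+(2J_0-4J_0^2)t^2+O(t^3)$. Differentiating (2.4) at $0$ gives $f(0)=2J_0$, $g(0)=-2\kappa J_0$ and

$$2\kappa J_0g(0)-g'(0)=4\kappa J_0-16\kappa(1+\kappa)J_0^2 .$$

Hence $\Phi(0)=\kappa J_0[2-(3+2\kappa)J_0]$. The coefficient equals $\int\Phi/\varrho$. It takes the sign of $\Phi(0)$ once $\varrho$ is made small enough on a short interval near $0$. ∎

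## 3 Non-linear denoisers

Wide networks in the kernel regime are commonly modelled by an inner-product kernel $\varphi(X\cdot X'/d)$. Let $\varphi(u)=\sum_jc_ju^j$ be entire, with all $c_j\ge0$, $c_1>0$ and $\sum_{j\ge2}c_j>0$. Define

$$r=\frac d{c_1}\sum_{j\ge2}c_j .$$

Take $\lambda=1$. Let $\mathcal D_k(Y)$ be $\sqrt{1-\beta_k}\,Y$ plus the minimum-norm kernel interpolant of the values $X^i_{k-1}-\sqrt{1-\beta_k}X^i_k$ at the points $X^i_k$. Thus $\mathcal D_k(X_k^i)=X_{k-1}^i$ for all $i$.

Start the sampler from $Y_s\sim\mathcal N(0,I)$, and at step $k$ inject noise of variance

$$\sigma_k^2=\beta_k\Big(1-\frac{\mathrm{df}_{k-1}}{n+r}\Big),\qquad \mathrm{df}_k=\operatorname{Tr}\big[x_k^Tx_k(x_k^Tx_k+rI)^{-1}\big],\tag{3.1}$$

where $x_k$ is the matrix with rows $X^i_k$.

**Theorem 7.** *Let the data be i.i.d. $\mathcal N(0,\Sigma)$ with $\operatorname{tr}\Sigma=1$ and $\|\Sigma\|$ bounded, and let $d/n\to\alpha\in(0,\infty)$. For every $\varepsilon>0$ there is a time grid, independent of $n$, with the following property. For all large $n$, the output $Y_0$ can be coupled to a vector $Y$ whose law given the training paths is*

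$$\mathcal N\Big(0,\ \frac{\sum_iX^i(X^i)^T+rI}{n+r}\Big),$$

*in such a way that $\mathbb P(|Y_0-Y|>\varepsilon\sqrt d)\le\varepsilon$.*

*Proof.* See Appendix C. ∎

The covariance is a linear shrinkage of the kind studied by Ledoit and Wolf (2004), with intensity set by the non-linear part of the kernel. With high probability, $Y$ is at distance $(\sqrt2+o(1))\sqrt d$ from every training point. So the stack does not memorize, although every step interpolates.

All of our results use the fact that consecutive regressions are trained on the same paths. If the noise is redrawn independently at each level, the conservation law no longer applies. That protocol, and denoisers that learn features, are left for future work.

## Appendix A. The conservation law

Dividing all points by $\sqrt\lambda$, we take $\lambda=1$. Let $m=n-1$. Multiply the data matrix at level $k$ on the left by a fixed $m\times n$ matrix whose rows form an orthonormal basis of $\mathbf 1^\perp$. This gives $m\times d$ matrices

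$$x_k=\sqrt{1-\beta_k}\,x_{k-1}+\sqrt{\beta_k}\,z_k,\qquad x_0^Tx_0=W,$$

with independent standard Gaussian $z_k$. The denoiser is $\mathcal D_k(Y)=\bar X_{k-1}+A_k^T(Y-\bar X_k)$, where $A_k=x_k^+x_{k-1}$ and $^+$ is the pseudoinverse. Let $\mathbb E_k$ denote expectation given $x_0,\dots,x_k$, and let $h_k=\beta_k/(1-\beta_k)$.

For use in Appendix C we allow any $m$, a ridge $r\ge0$ and any normalization $\nu>0$. The model of Section 2 is the case $r=0$, $\nu=m-d$. In that case the lower blocks below are omitted and $\sigma_k^2=\beta_k$. Define

$$\tilde x_k=\begin{pmatrix}x_k\\ \sqrt r\,I\end{pmatrix},\qquad \hat x_k=\begin{pmatrix}x_{k-1}\\ \sqrt{r(1-\beta_k)}\,I\end{pmatrix},\qquad \hat z_k=\begin{pmatrix}z_k\\ \sqrt{r\beta_k}\,I\end{pmatrix}.$$

Let $P_k$ be the projection onto the columns of $\tilde x_k$, and let $\Pi_k=I-P_k$. Let $\Pi_k^\circ$ be the upper left $m\times m$ block of $\Pi_k$; its trace is $m-\mathrm{df}_k$. Set

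$$S_k=\tilde x_k^T\tilde x_k/\nu,\qquad A_k=\tilde x_k^+\hat x_k,\qquad R_k=\hat x_k^T\Pi_k\hat x_k,\qquad \sigma_k^2=\beta_k\frac{r+\operatorname{Tr}\Pi^\circ_{k-1}}\nu .$$

### An exact identity

By Pythagoras,

$$S_{k-1}=A_k^TS_kA_k+(R_k+r\beta_kI)/\nu .$$

Let $N_k=A_k\cdots A_1S_0^{-1/2}$ and $\Gamma_k=N_k^TS_kN_k$. Then $\Gamma_0=I$ and

$$\Gamma_{k-1}-\Gamma_k=N_{k-1}^T\frac{R_k+r\beta_kI}\nu N_{k-1}\succeq0,\qquad \frac{\Gamma_k}{\|S_k\|}\preceq N_k^TN_k\preceq\|S_k^{-1}\|\,\Gamma_k .\tag{A.1}$$

The linear sampler with slopes $A_k^T$ and noise variances $\sigma_k^2$ has whitened covariance

$$I+D=S_0^{-1/2}\Sigma_GS_0^{-1/2}=\sum_{k=1}^s\sigma_k^2N_{k-1}^TN_{k-1}+N_s^TN_s .$$

Subtracting the telescoped form of (A.1) gives

$$D=D_*+N_s^T(I-S_s)N_s,\qquad D_*=\sum_{k=1}^sN_{k-1}^T\Big(\sigma_k^2I-\frac{R_k+r\beta_kI}\nu\Big)N_{k-1}.\tag{A.2}$$

### The residual of one step

Since $\hat x_k=\sqrt{1+h_k}\,\tilde x_k-\sqrt{h_k}\,\hat z_k$, we have $R_k=h_k\hat z_k^T\Pi_k\hat z_k$. Put $\omega_k=(\|z_k\|+\sqrt r)/\sqrt\nu$. The projections $P_k$ and $P_{k-1}$ have equal rank, so

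$$\|\Pi_k-\Pi_{k-1}\|=\|\Pi_kP_{k-1}\|\le\big\|\tilde x_{k-1}-\sqrt{1+h_k}\,\tilde x_k\big\|\,\|\tilde x_{k-1}^+\|\le\sqrt{h_k}\,\omega_k\|S_{k-1}^{-1}\|^{1/2}.$$

In the formula for $R_k$, replace in turn $h_k$ by $\beta_k$, $\Pi_k$ by $\Pi_{k-1}$, and the lower block of $\hat z_k$ by zero. This gives

$$\sigma_k^2I-\frac{R_k+r\beta_kI}\nu=-\beta_k\Xi_k+\Theta_k,\qquad \Xi_k=\frac{z_k^T\Pi^\circ_{k-1}z_k-(\operatorname{Tr}\Pi^\circ_{k-1})I}\nu,\tag{A.3}$$

where

$$\|\Theta_k\|\le h_k^2\omega_k^2+h_k^{3/2}\omega_k^3\|S_{k-1}^{-1}\|^{1/2}+2h_k^{3/2}\omega_k^2 .\tag{A.4}$$

By Wick's formula, for symmetric $B$ determined by $x_0,\dots,x_{k-1}$,

$$\mathbb E_{k-1}\Xi_k=0,\qquad \mathbb E_{k-1}[\Xi_kB\,\Xi_k]=\frac{\operatorname{Tr}[(\Pi^\circ_{k-1})^2]}{\nu^2}\big((\operatorname{Tr}B)I+B\big).\tag{A.5}$$

### Summing over the steps

Suppose $\Delta\le1\le T$ and $m,d,r\le L\nu$. Let $\mathcal E_L$ be the event that $\|S_k^{-1}\|\le L$ for all $k$. Then

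$$\mathbb E\big[\,|D_*|_2\,\mathbf 1_{\mathcal E_L}\big]\le K_L\,T\sqrt\Delta ,\tag{A.6}$$

with $K_L$ depending only on $L$.

To see this, multiply the $k$-th term of $D_*$ by the indicator of $\|S_{k-1}^{-1}\|\le L$. This changes nothing on $\mathcal E_L$, and by (A.1) it ensures $\|N_{k-1}\|^2\le L$. The $\Xi$-terms are martingale differences. By (A.5), their sum has mean square at most $2L^4\sum\beta_k^2\le8L^4T\Delta$. The moments of $\omega_k$ are bounded in terms of $L$, so the $\Theta$-terms contribute at most a constant times $\sum h_k^{3/2}=O(T\sqrt\Delta)$. This proves (A.6).

For the last term of (A.2), the bounds (A.1) and $\Gamma_s\preceq I$ give

$$|N_s^T(I-S_s)N_s|_2\le(1+\|S_s^{-1}\|)(\operatorname{tr}\Gamma_s)^{1/2}.\tag{A.7}$$

We have $\sigma_k^2\ge c\beta_k$, with $c=1$ for the model of Section 2 and $c=r/\nu$ when $r>0$. We also have $\sum\sigma_k^2N_{k-1}^TN_{k-1}=I-\Gamma_s+D_*$ and $N_{k-1}^TN_{k-1}\succeq\Gamma_s/\|S_{k-1}\|$. Taking traces and using Cauchy–Schwarz,

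$$\operatorname{tr}\Gamma_s\le\frac{1+|D_*|_2}{c}\cdot\frac{\sum_k\beta_k\|S_{k-1}\|}{(\sum_k\beta_k)^2}.\tag{A.8}$$

Given $x_0$, the last fraction has expectation at most $K(1+\|S_0\|)/T$. Here $K$ depends only on upper bounds for $m/\nu$, $d/\nu$ and $r/\nu$.

### Proof of Theorem 1

(i) Let $x(t)$ be the underlying continuous path and $S(t)=x(t)^Tx(t)/\nu$. The process $e^tx(t)$ is a time-changed Brownian motion in $\mathbb R^{m\times d}$. Since $m\ge d+1$, it never loses rank (Bru, 1991). For fixed $T$, it follows that $\mathbb P(\mathcal E_L)\to1$ as $L\to\infty$, uniformly over grids. By (A.6), $D_*\to0$ in probability as $\Delta\to0$.

As $T\to\infty$, $S(T)$ converges in law to an invertible Wishart matrix, so $\|S(T)^{-1}\|$ is tight. Now (A.7) and (A.8) finish the proof.

(ii) It suffices to find $L$, independent of $t$, such that $\mathbb P(\|S(t)^{-1}\|>L)\to0$ uniformly over the allowed datasets as $n\to\infty$. We can then choose $T$ large by (A.7)–(A.8), next $\Delta$ small by (A.6), and finally $n_0$ by a union bound over the grid.

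We use the following bound (Davidson and Szarek, 2001). Except with probability $2e^{-u^2/2}$, the singular values of a $p\times q$ standard Gaussian matrix with $p\ge q$ lie within $\sqrt q+u$ of $\sqrt p$. Write $x(t)=e^{-t}x_0+\sqrt{1-e^{-2t}}\,z$. For $t$ below a small constant $t_*$, the bound $\|z\|\le3\sqrt m$ gives $S(t)\succeq c_-I/4$.

For $t\ge t_*$, split the columns into $O(1/\delta)$ blocks of size at most $\nu/4$. A diagonal block of $(x^Tx)^{-1}$ is the inverse Gram matrix of the corresponding columns, after projecting away the other columns. Condition on the other columns, and also project away the means of the columns in the block. This can only decrease the Gram matrix. What remains is $\sqrt{1-e^{-2t}}$ times a standard Gaussian matrix with at least $\nu$ rows and at most $\nu/4$ columns. The least singular value of that Gaussian matrix is at least $\sqrt\nu/4$ with probability tending to one. The norm of a positive matrix is at most the sum of the norms of its diagonal blocks, which gives $L$. ∎

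## Appendix B. The KL divergence from a renewal equation

Here $r=0$ and $\lambda=1$. Every estimate is meant in the limit $n\to\infty$ at fixed $s$, and constants $K$ do not depend on $s$ or $k$. For each $s$ we may pass to a subsequence of $n$ along which the finitely many expectations below converge. A random matrix is called $O(\eta)$ if, for every $q<\infty$, the $L^q$ norm of its operator norm is at most $K_q\eta$ in the limit.

### Preliminaries

The rows of $x_k$ are i.i.d. $\mathcal N(0,\Sigma(t_k))$. So there is $K_0\ge1$, depending only on $\alpha$ and $c_\pm$, that bounds all of $\|S_k\|$, $\|S_k^{-1}\|$ and $\omega_k^2$ with probability tending to one. These quantities have asymptotically bounded moments of every order; for the inverse see Halko, Martinsson and Tropp (2011, Proposition A.3). Hence their maxima over $k$ are $O(1)$. We set $\gamma_0=16K_0$.

Consider the normalized trace of a fixed product of the matrices $x_j/\sqrt\nu$, their transposes, the $S_j^{-1}$, and bounded deterministic matrices. On the event above, it is a Lipschitz function of the underlying Gaussian entries with constant of order $1/d$. Lipschitz extension, Gaussian concentration and the moment bounds show that it differs from its mean by $o(1)$ in every $L^q$. We use this to factor expectations of products of traces.

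### The mean residual

Write $x=x_{k-1}$, $h=h_k$ and $x'=x+\sqrt h\,z_k=\sqrt{1+h}\,x_k$. Let $\bar A=x'^+x=A_k/\sqrt{1+h}$. We claim that

$$\mathbb E_{k-1}\frac{R_k}\nu=\frac h2\,\mathbb E_{k-1}(\bar A+\bar A^T)=h\Big(I-\big(1-\tfrac1\nu\big)\beta_k\,\mathbb E_{k-1}S_k^{-1}\Big).\tag{B.1}$$

Fix a unit vector $v$ and condition on the vectors $x'w$ with $w\perp v$. Their orthogonal complement has dimension $\nu+1$. Let $\theta$ and $\eta$ be the projections of $xv$ and $x'v$ onto it, so that $\eta\sim\mathcal N(\theta,hI_{\nu+1})$. Partial regression gives

$$v^TR_kv=|\theta|^2-\frac{(\theta\cdot\eta)^2}{|\eta|^2},\qquad v^T\bar Av=\frac{\theta\cdot\eta}{|\eta|^2},\qquad v^T(x'^Tx')^{-1}v=\frac1{|\eta|^2}.$$

The first expression equals $(\eta-\theta)\cdot\big(\eta\,\frac{\theta\cdot\eta}{|\eta|^2}-\theta\big)$. Gaussian integration by parts shows that its mean is $\nu h\,\mathbb E[\theta\cdot\eta/|\eta|^2]$. A second integration by parts, as in the James–Stein risk calculation, gives $\mathbb E[\theta\cdot\eta/|\eta|^2]=1-(\nu-1)h\,\mathbb E|\eta|^{-2}$. This proves (B.1).

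### Decay along the stack

If $\beta_k\le1/(2K_0)$, then (A.1), (B.1) and $h_k\ge2\Delta_k$ give

$$\mathbb E\operatorname{tr}\Gamma_k\le(1-\Delta_k/K_0)\,\mathbb E\operatorname{tr}\Gamma_{k-1}.$$

Admissibility gives $\Delta_k\le K/(s+1-k)$. Thus $h_k\le K\beta_k$, and the steps with $\beta_k>1/(2K_0)$ have total duration at most $K$. Using also $\gamma>16K_0$,

$$\mathbb E\operatorname{tr}\Gamma_k\le Ke^{-t_k/K_0}\le K\Big(\frac{s+1-k}{s+1}\Big)^{16}.\tag{B.2}$$

For symmetric $B$ let $\|B\|_4=(\mathbb E\operatorname{tr}B^4)^{1/4}$. If $B=O(\eta)$, then (A.1), $\Gamma_k\preceq I$ and Hölder's inequality give $\|N_k^TBN_k\|_4\le K\eta\,(\mathbb E\operatorname{tr}\Gamma_k)^{1/8}$. Combining this with (B.2) and the bound on $\Delta_k$,

$$B=O(\beta_k^q),\ \ 0\le q\le2\quad\Longrightarrow\quad\|N_{k-1}^TBN_{k-1}\|_4\le Ks^{-q}.\tag{B.3}$$

In the same way, $\|N_s^T(I-S_s)N_s\|_4\le Ks^{-2}$.

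### Expansion of the divergence

Write the $k$-th term of $D_*$ as $B_k+U_k$, where $B_k$ is its expectation under $\mathbb E_{k-1}$. By (B.1) and $h_k-\beta_k=h_k\beta_k$,

$$B_k=h_k\beta_k\,N_{k-1}^T\Big(\big(1-\tfrac1\nu\big)\mathbb E_{k-1}S_k^{-1}-I\Big)N_{k-1}.$$

From (A.3), (A.4) and (B.3),

$$\|B_k\|_4\le Ks^{-2},\qquad\|U_k\|_4\le Ks^{-1},\qquad\|U_k+\beta_kN_{k-1}^T\Xi_kN_{k-1}\|_4\le Ks^{-3/2}.\tag{B.4}$$

Matrix martingale differences satisfy $\|\sum U_k\|_4^2\le3\sum\|U_k\|_4^2$ (Ricard and Xu, 2016). Therefore

$$\Big\|\sum_kU_k\Big\|_4\le Ks^{-1/2},\qquad\Big\|D-\sum_kU_k\Big\|_4\le Ks^{-1}.$$

Moreover $(I+D)^{-1}=O(1)$. Indeed $R_k/\nu\preceq K\beta_k\omega_k^2I$, so summing (A.1) gives

$$I\preceq\max\big(K\max_k\omega_k^2,\ \|S_s\|\big)\,(I+D).$$

Let $\Omega=I-S_0^{-1/2}\Sigma S_0^{-1/2}$. The mean $\bar X$ is independent of the $x_k$, and its error contributes $O(1/n)$ per dimension to each divergence. The Gaussian KL formula and Taylor's theorem give

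$$\begin{aligned}\frac1d\mathbb E\big[\mathrm{KL}(\rho\|\rho_G)-\mathrm{KL}(\rho\|\rho_\infty)\big]&=\tfrac12\mathbb E\operatorname{tr}\big[(I-\Omega)\big((I+D)^{-1}-I\big)+\log(I+D)\big]\\&=\mathbb E\operatorname{tr}\big[\tfrac12\Omega D+\tfrac14D^2-\tfrac12\Omega D^2\big]+O(s^{-3/2}).\end{aligned}\tag{B.5}$$

The remainder is at most $K\|D\|_4^3$, because $\Omega$ and $(I+D)^{-1}$ are $O(1)$. Replacing $\Omega$ by $0$ gives the expansion of $\mathbb E\,\mathrm{KL}(\rho_\infty\|\rho_G)/d$.

For $Q\in\{I,\Omega\}$ define

$$a_k^Q=\mathbb E\operatorname{tr}QN_k^TN_k,\qquad b_k^Q=\mathbb E\operatorname{tr}QB_k,\qquad p_k^Q=\mathbb E\operatorname{tr}Q(\Gamma_{k-1}-\Gamma_k)=\beta_ka_{k-1}^Q-b_k^Q .$$

The matrix $Q$ depends only on $x_0$. Orthogonality of the $U_k$, together with (B.4), (A.5) and the concentration of $\operatorname{tr}N_k^TN_k$, gives

$$\mathbb E\operatorname{tr}QD=\sum_kb_k^Q+O(s^{-2}),\qquad\mathbb E\operatorname{tr}QD^2=\kappa\sum_k\beta_k^2\,a^I_{k-1}a^Q_{k-1}+O(s^{-3/2}).\tag{B.6}$$

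Every summand in (B.6) is at most $Ks^{-2}$ in absolute value. It remains to compute $a_k^Q$ and $b_k^Q$.

### The renewal equation

Let $V_j=x_jN_j/\sqrt\nu$. Then $V_j=P_jV_{j-1}$ and $\Gamma_j=V_j^TV_j$, so the stack acts as a product of projections. We decompose according to the step at which mass is first projected away. The argument resembles the first-detection equations for repeatedly measured quantum systems (Grünbaum et al., 2013).

Fix $k$, and let $H_j=\mathbb E_j\Pi_k$ for $j\le k$. The noise is rotation invariant, so $H_j$ commutes with every orthogonal matrix that fixes the columns of $x_j$. Hence

$$H_j=P_jH_jP_j+c_{jk}\Pi_j,\qquad c_{jk}=\nu^{-1}\mathbb E_j\operatorname{Tr}\Pi_j\Pi_k .$$

It follows that

$$V_{j-1}^TH_jV_{j-1}=V_j^TH_jV_j+c_{jk}(\Gamma_{j-1}-\Gamma_j).$$

Since $\mathbb E_{j-1}H_j=H_{j-1}$ and $H_kV_k=0$, these identities telescope to the exact equation

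$$\mathbb E_0\,V_0^T\Pi_kV_0=\sum_{j=1}^k\mathbb E_0\big[c_{jk}(\Gamma_{j-1}-\Gamma_j)\big].\tag{B.7}$$

Its left side and its coefficients each involve only two times.

To evaluate them, fix $0\le j<k$. Write $y=y(t_j,t_k)$ and

$$M=x_j^Tx_j,\qquad R=x_j^T\Pi_kx_j,\qquad G=M^{-1}\Sigma(t_j)M^{-1}.$$

Given $x_k$, the rows of $x_j$ are independent Gaussians with covariance

$$C=(1-e^{-2(t_k-t_j)})\,\Sigma(t_j)\Sigma(t_k)^{-1},$$

and $\Pi_k$ annihilates the conditional mean of $x_j$. Gaussian integration by parts, justified by the inverse moment bounds, gives

$$\begin{aligned}\mathbb E\operatorname{Tr}RM^{-1}&=\mathbb E\big[(\nu-\operatorname{Tr}RM^{-1})\operatorname{Tr}CM^{-1}-\operatorname{Tr}CM^{-1}RM^{-1}\big],\\ \mathbb E\operatorname{Tr}RG&=\mathbb E\big[(\nu-\operatorname{Tr}RM^{-1})\operatorname{Tr}CG-\operatorname{Tr}RG\,\operatorname{Tr}CM^{-1}-2\operatorname{Tr}CM^{-1}RG\big].\end{aligned}$$

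In each line the last term is smaller than the others by a factor of order $1/d$. The inverse Wishart moments are

$$\mathbb EM^{-1}=\frac{\Sigma(t_j)^{-1}}{\nu-1},\qquad\mathbb EG=\frac{(m-1)\,\Sigma(t_j)^{-1}}{\nu(\nu-1)(\nu-3)} .$$

So $\operatorname{Tr}CM^{-1}\to\kappa y$ and $\nu^2\operatorname{tr}CG\to(1+\kappa)y$. Solving the two equations,

$$\frac1\nu\operatorname{Tr}RM^{-1}\to\frac{\kappa y}{1+\kappa y},\qquad\nu\operatorname{tr}RG\to\frac{(1+\kappa)y}{(1+\kappa y)^2}.$$

Since $\operatorname{Tr}\Pi_j\Pi_k=\nu-\operatorname{Tr}RM^{-1}$, we get $c_{jk}\to1/(1+\kappa y)$ in every $L^q$. For $j=0$,

$$\operatorname{tr}V_0^T\Pi_kV_0=\operatorname{tr}RM^{-1},\qquad\operatorname{tr}\big[(I-\Omega)V_0^T\Pi_kV_0\big]=\nu\operatorname{tr}RG .$$

Let $F^I(t)$ and $F^\Omega(t)$ be the two right-hand sides in (2.4). Taking the trace of (B.7) against $Q$ now yields, for every grid,

$$\sum_{j=1}^k\frac{p_j^Q}{1+\kappa y(t_j,t_k)}=F^Q(t_k).\tag{B.8}$$

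### Proof of Theorem 4

Write $f^I=f$ and $f^\Omega=g$. Fix $\varepsilon>0$, and consider first the steps $k\le(1-\varepsilon)s$. For these, $t_k$ is bounded and $\Delta_k\asymp1/s$.

Subtract consecutive equations in (B.8), divide by $\Delta_k$, and compare with the derivative of (2.4). The errors $e_k=p_k^Q/\Delta_k-f^Q(t_k)$ satisfy

$$|e_k|\le K_\varepsilon/s+K_\varepsilon\sum_{j<k}\Delta_j|e_j| .$$

By Gronwall's inequality, $e_k=O(1/s)$. Since $b_k^Q=O(s^{-2})$ and $\beta_k=2\Delta_k+O(s^{-2})$,

$$2a_k^Q=f^Q(t_k)+O(1/s).\tag{B.9}$$

We have $0\le a_k^I\le K_0\,\mathbb E\operatorname{tr}\Gamma_k$ and $\sum_{j\le k}p_j^I=1-\mathbb E\operatorname{tr}\Gamma_k$. So (B.2) shows that $f$ is a probability density with $f(t)\le Ke^{-t/K_0}$.

To find $b_k^Q$, use $\bar A=I-\sqrt h\,x'^+z_k$ to write

$$\bar A^T\bar A=\bar A+\bar A^T-I+h\,(x'^+z_k)^T(x'^+z_k).$$

Wedin's (1973) inequality $\|x'^+-x^+\|\le2\|x'^+\|\|x^+\|\|x'-x\|$ gives $x'^+z_k=x^+z_k+O(\sqrt h)$. The last term above therefore has conditional mean $h\operatorname{Tr}[(x^Tx)^{-1}]\,I+O(h^{3/2})$, and $\operatorname{Tr}[(x^Tx)^{-1}]\to\kappa J(t_{k-1})$. With the first equality in (B.1),

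$$a_k^Q=(1+h)\Big[\frac{2p_k^Q}h-a_{k-1}^Q+h\kappa J(t_{k-1})\,a_{k-1}^Q+O(h^{3/2})\Big].$$

Substituting $p_k^Q=\beta_ka_{k-1}^Q-b_k^Q$ and $(1+h)/h=1/\beta_k$,

$$b_k^Q=\frac{\beta_k^2}2\big(\kappa J(t_{k-1})-1\big)a_{k-1}^Q-\frac{\beta_k}2\big(a_k^Q-a_{k-1}^Q\big)+O(s^{-5/2}).\tag{B.10}$$

Because $b_k^Q=O(s^{-2})$, equation (B.10) shows that the piecewise linear function with values $2a_k^Q$ at the times $t_k$ has bounded slopes. By (B.9) it converges uniformly to $f^Q$, so its slopes converge weak-$*$ to $(f^Q)'$. Also $s\Delta_k-\tau'(k/(s+1))\to0$ uniformly. Summing over $k\le(1-\varepsilon)s$, we obtain

$$s\sum_kb_k^\Omega\to\int_0^{1-\varepsilon}\tau'(u)^2\Big[(\kappa J-1)g-\frac{g'}2\Big](\tau(u))\,du,$$

$$s\sum_k\beta_k^2a_{k-1}^Ia_{k-1}^Q\to\int_0^{1-\varepsilon}\tau'(u)^2\,(ff^Q)(\tau(u))\,du .$$

Each summand is at most $Ks^{-2}$, with $K$ independent of $\varepsilon$. Hence both integrands are bounded on $[0,1)$, and the remaining steps contribute $O(\varepsilon)$. Let $\varepsilon\to0$ and substitute into (B.6) and (B.5). Together with (2.3), this proves (2.6) and (2.7). ∎

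## Appendix C. The kernel stack

Apply Appendix A to the uncentered matrices $x_k$, with $m=n$, $\nu=n+r$ and the ridge $r$ of Section 3. The variances $\sigma_k^2$ are then those of (3.1), and $S_0$ is the covariance in Theorem 7. With $\zeta_k=x_{k-1}-\sqrt{1-\beta_k}\,x_k$,

$$A_k^TY=\sqrt{1-\beta_k}\,Y+\zeta_k^T(x_kx_k^T+rI)^{-1}x_kY .$$

Let $Y'_k$ be this linear sampler, driven by the same Gaussian variables as $Y_k$.

We always have $\|S_k^{-1}\|\le\nu/r$. So (A.6)–(A.8) provide a grid, independent of $n$, for which $|D|_2$ is as small as we wish with probability as close to one as we wish. The vector

$$Y=S_0^{1/2}(I+D)^{-1/2}S_0^{-1/2}Y_0'$$

has conditional law $\mathcal N(0,S_0)$. The conditional mean of $|Y-Y_0'|^2/d$ is at most $\|S_0\|\,|D|_2^2$. It remains to show that $|Y_0-Y_0'|=o_P(\sqrt d)$ on a fixed grid.

Fix $k$. Let $\mathsf K$ be the kernel matrix at level $k$, and let $\mathsf k(Y)$ be the vector with entries $\varphi(X^i_k\cdot Y/d)$. Then

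$$\mathcal D_k(Y)=\sqrt{1-\beta_k}\,Y+\zeta_k^T\mathsf K^{-1}\mathsf k(Y).$$

The rows of $x_k$ are i.i.d. Gaussian, with bounded covariance of normalized trace $1$. By El Karoui (2010, Theorem 2.1), $\|\mathsf K-\mathsf K_0\|\to0$ in probability, where

$$\mathsf K_0=\mathsf K_1+c'\mathbf 1\mathbf 1^T,\qquad\mathsf K_1=\frac{c_1}d(x_kx_k^T+rI),\qquad c'=c_0+c_2\frac{\operatorname{Tr}\Sigma(t_k)^2}{d^2}.$$

All three matrices therefore have inverses of norm $O_P(1)$.

Given the training paths, $Y_k'$ is a centered Gaussian vector whose covariance has norm $O_P(1)$. So $\max_i|X_k^i\cdot Y_k'|/d=O_P(\sqrt{\log n/d})$, and Taylor's theorem gives

$$\mathsf k(Y_k')=c_0\mathbf 1+v+e,\qquad v=\frac{c_1}dx_kY_k',\qquad|v|=O_P(1),\quad|e|=o_P(1).$$

The vector $\mathsf K^{-1}\mathsf k(Y_k')-\mathsf K_1^{-1}v$ is a sum of four terms, each of norm $o_P(1)$:

- The terms $\mathsf K^{-1}e$ and $(\mathsf K^{-1}-\mathsf K_0^{-1})v$ are small by the bounds above.
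- The term $c_0\mathsf K^{-1}\mathbf 1$ is small because the Sherman–Morrison formula gives $|c_0\mathsf K_0^{-1}\mathbf 1|=O_P(n^{-1/2})$, and $\|\mathsf K^{-1}\mathsf K_0\|=O_P(1)$.
- The term $(\mathsf K_0^{-1}-\mathsf K_1^{-1})v$ is small because this matrix is bounded with rank at most one, while $v$ has conditional covariance of norm $O_P(1/d)$.

Since $\|\zeta_k\|=O_P(\sqrt d)$, we conclude that $|\mathcal D_k(Y_k')-A_k^TY_k'|=o_P(\sqrt d)$.

Finally, on any ball $|Y|\le L\sqrt d$ the Jacobian of $\mathcal D_k$ is

$$\sqrt{1-\beta_k}\,I+\zeta_k^T\mathsf K^{-1}\operatorname{diag}\big(\varphi'(X_k^i\cdot Y/d)\big)\,x_k/d ,$$

which has norm $O_P(1)$ uniformly on the ball. Downward induction from $Y_s=Y_s'$ gives $|Y_k-Y_k'|=o_P(\sqrt d)$ for every $k$. ∎
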